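# Gradient Methods Make a Softmax Attention Head One-Hot on Every Training Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre, Rofin and Flammarion (2026) proved that gradient flow on the logistic loss drives one freely parameterized softmax vector, started at the uniform distribution, to a one-hot limit. We prove a one-hot theorem for an attention head whose value and key–query matrices are trained jointly on a whole dataset. The examples may be arbitrarily many and may share tokens and queries. We assume that each token determines the label of its context, so the task favors no attention pattern. For linearly independent embeddings satisfying an explicit support-vector condition, attention becomes one-hot on every training example from almost every initialization. This holds for gradient flow, and for gradient descent and SGD with any constant step size. For generic example weights the rate is $O(1/\log t)$, which is tight. When all tokens have a common target, the condition on the embeddings is also necessary, up to a null set.

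## 1 Introduction

Trained attention heads often put nearly all their mass on one token. The task may require this, or training may produce it when the task does not.

Varre et al. (2026) established the second mechanism in the *value–softmax model*, whose output is a trainable matrix times the softmax of a trainable vector. Their Theorem 3.3 concerns gradient flow on one logistic term, from zero logits and distinct value projections. It shows that the softmax converges to a one-hot vector. They extend this to attention rows that start, and hence stay, identical. For heads trained on datasets, their evidence is experimental.

Their proof uses the fact that gaps between token values grow. On a dataset this is false. Several tokens can have values $\log t+O(1)$, and their gaps can tend to zero. The examples also interact through the shared key–query matrix. We therefore ask:

*Does training make an attention head one-hot on all of its examples, even if every token is equally informative?*

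Our contributions are the following.

- **Every initialization.** We determine the asymptotics of the loss and the token values, and show that attention outside a set of surviving tokens is $O(1/\log^2t)$ (Theorem 3.2).
- **Almost every initialization.** We prove that every example selects a single token, with a rate (Theorem 3.3). Both theorems cover gradient flow, gradient descent and SGD, with no bound on the step size.
- **Sharpness.** We give a converse for the condition on the embeddings, and a lower bound matching the generic rate (Theorem 3.4).
- **Token influence.** For an attention-only binary classifier, we prove the sensitivity to token swaps that Varre et al. observed (Corollary 4.1).

### 1.1 Related Work

**Token selection.** Tarzanagh et al. (2023) study gradient descent with fixed values, and treat joint training through regularization paths. Vasudeva et al. (2024) and Wu et al. (2025) analyze data in which each sequence has a distinguished token. Vashisht and Ramaswamy (2026) reduce joint training on symmetric orthogonal data, from zero initialization, to two scalars. They track the total attention on informative tokens. Ran-Milo (2026) gives tasks that force attention sinks. Our question is how training chooses among tokens that are all informative.

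**Separable logistic regression.** We borrow the subtraction of a $\log t$ term from Soudry et al. (2018). Our first Lyapunov function is a variant of the normalized margin of Lyu and Li (2020). Large steps are handled by the comparator argument and two-phase analysis of Wu et al. (2024). Our condition on the embeddings is the support-vector proliferation criterion of Hsu et al. (2021), imposed on every subset of the vocabulary.

**Avoiding unstable states.** Stable-manifold arguments show that gradient methods almost never converge to strict saddles (Lee et al., 2016; Muşat and Boumal, 2026). Here the parameters diverge, and the attention is not known in advance to converge. We instead use invariant cones and volume growth, classical tools of smooth dynamics (see, e.g., Wojtkowski, 1985). Our quadratic form combines the balancedness quantity of Du et al. (2018) with a cross term of the kind used in hypocoercivity (Villani, 2009).

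## 2 Problem Setup

**Notation.** Write $[p]=\{1,\dots,p\}$, and let $\mathbf 1$ be the all-ones vector. Index sets select subvectors and submatrices, with $K_S=K_{SS}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Unless stated otherwise, constants $c,C>0$ may depend on the data, the algorithm and the trajectory, but not on time.

**Attention head.** Fix linearly independent token embeddings $x_1,\dots,x_p\in\mathbb R^d$ and linearly independent query vectors $h_1,\dots,h_R$. The queries may be the token embeddings themselves, or a single classification query.

Example $k\in[n]$ has a query index $q(k)$ and a nonzero vector $\nu_k\in\mathbb R^p_{\ge0}$. Its *context* is the support of $\nu_k$, and its attention vector is
$$s_{ki}=\frac{\nu_{ki}\exp(x_i^\top Wh_{q(k)})}{\sum_j\nu_{kj}\exp(x_j^\top Wh_{q(k)})}.$$
Ordinarily $\nu_{ki}$ counts the visible copies of token $i$, and $s_{ki}$ is their total attention. Arbitrary lengths, masks and fixed logit biases are allowed.

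**Loss.** Each token has a target vector $\beta_i^*\ne0$. Throughout, all tokens in the context of example $k$ have the same target, denoted $\beta^*_{(k)}$. For instance, the vocabulary may be split into two classes with targets $\pm\beta_*$. Given weights $w_k>0$ summing to one, we train $(V,W)$ on
$$L=\sum_kw_k\,\ell(m_k),\qquad m_k=\Big\langle\beta^*_{(k)},V\sum_is_{ki}x_i\Big\rangle,\qquad \ell(m)=\log(1+e^{-m}).$$
The value–softmax model is the case of one example, one query, coordinate embeddings and $\nu_1=\mathbf 1$.

**Reduced coordinates.** Define the values $u_i=\langle\beta_i^*,Vx_i\rangle$ and logits $a_{qi}=x_i^\top Wh_q$. Then $m_k=\langle s_k,u\rangle$. Taking $u$ to be a large multiple of $\mathbf 1$ makes the loss small under every attention pattern.

Let $K$ and $G$ be the Gram matrices of the families $(\beta_i^*x_i^\top)_i$ and $(x_ih_q^\top)_{q,i}$. Both are positive definite, and
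$$K_{ij}=\langle\beta_i^*,\beta_j^*\rangle\langle x_i,x_j\rangle.$$
Put $\theta=(u,a)$ and $M=\operatorname{diag}(K,G)$. The map $(V,W)\mapsto\theta$ is linear and onto, so null sets of $\theta$ have null preimages.

**Training.** Gradient flow on $(V,W)$ reads $\dot\theta=-M\nabla L$. Gradient descent with step size $\eta>0$ and a fixed batch schedule reads
$$\theta_{l+1}=\theta_l-\eta M\sum_kw_k^{(l)}\nabla_\theta\ell(m_k)(\theta_l),\qquad t=\eta l.\tag{1}$$
Here the $w^{(l)}$ are probability vectors satisfying
$$\sum_{l<N}w^{(l)}=Nw+O(N^{2/3}).\tag{2}$$
Full batches satisfy (2), as do cyclic and reshuffled passes. Independent minibatches drawn from $w$ satisfy it almost surely, by Hoeffding's inequality and Borel–Cantelli. **All results below hold for the flow, and for (1) with every $\eta>0$ and every schedule satisfying (2).**

## 3 Polarization in an attention head

### 3.1 Logistic loss

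**Intuition.** Take $K=I$. Once the loss is small, a token's value settles near $\log t$ plus the logarithm of the total attention it receives. An example can keep mixing two tokens only if their values agree. Moving attention to one of them raises its value, which attracts more attention. Mixing should therefore be unstable.

**Assumption 3.1.** For every nonempty $T\subseteq[p]$, the vector $K_T^{-1}\mathbf 1$ has positive entries.

This open condition holds in each of the following cases.

- The embeddings are orthogonal.
- $K$ is a positive diagonal matrix plus a nonnegative multiple of $\mathbf 1\mathbf 1^\top$, by the Sherman–Morrison formula. This covers a class signal of any strength plus orthogonal noise.
- All absolute row sums of $K-I$ are below $1/2$, by the Neumann series. For unit targets and independent uniform unit embeddings, this holds with high probability once $d\ge Cp^2\log p$.

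**Surviving tokens.** We first describe all trajectories.

**Theorem 3.2.** *Under Assumption 3.1, for every initialization there is a set $S\subseteq[p]$, meeting every context, with the following properties. Let $\rho^*$ be $K_S^{-1}\mathbf 1$, extended by zero outside $S$.*

*(a) **Loss.** $tL\to\mathbf 1^\top\rho^*$.*

*(b) **Values.** $u/\log t\to K\rho^*$. For $i\in S$, the total attention $\sum_kw_ks_{ki}$ has a limit $\pi_i>0$, and*
$$u_i=\log t+\log(\pi_i/\rho_i^*)+o(1).$$

*(c) **Other tokens.** $s_{kj}=O(1/\log^2t)$ for all $k$ and all $j\notin S$.*

The proof is in Appendix B. Its starting point is a cut inequality, which shows that the logit gradients of different examples cannot cancel.

**Sparsity of attention.** A context may contain many surviving tokens, all with the same value to leading order. Our main result is that it still selects only one.

**Theorem 3.3.** *Under Assumption 3.1, the following hold for Lebesgue-almost every initialization $(V,W)$.*

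*(a) **One-hot limit.** Every example $k$ has a token $i(k)\in S$ such that*
$$1-s_{k,i(k)}=O\Big(\sqrt{\frac{\log\log t}{\log t}}\Big).$$

*(b) **Generic rate.** If $w$ lies outside a finite union of linear hyperplanes determined by $K$ and $n$, then $1-s_{k,i(k)}=O(1/\log t)$.*

Appendix C shows that persistent mixing expands a certain volume exponentially in $\log t$. The trajectories occupy a volume that is only polynomial in $\log t$, so those that keep mixing form a null set. An exceptional set is unavoidable, since symmetric tokens that start equal stay equal. By Fubini, the theorem holds with probability one when the batches are random and the initialization is drawn independently from a density.

**Comparison with the value–softmax theorem.** With one example, (B.3) below shows that the gaps between surviving values tend to zero. Under the initialization of Varre et al., their Theorem 3.2 says that the gaps increase and that the initially best token has the largest attention. Hence $S$ consists of that token. Theorem 3.2 then recovers their one-hot limit, together with the $O(1/\log^2t)$ rate stated in their appendix.

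### 3.2 Sharpness of the result

**Theorem 3.4.**

*(a) **Embeddings.** Suppose $K_T^{-1}\mathbf 1$ has a negative entry for a set $T$ of tokens with a common target. Then there is a dataset on which, from every initialization, the attention of one example converges to a vector that is not one-hot.*

*(b) **Rate.** Let $K=I_2$, with contexts $\{1\},\{2\},\{1,2\}$ and any positive weights. From every initialization, $1-\max_is_{3i}\ge c/\log t$ for all large $t$.*

For example, (a) applies to $x_1=(1,0)$ and $x_2=(2,1)$ with a common target.

Each entry of $\det(K_T)K_T^{-1}\mathbf 1$ is a nonzero polynomial in the embeddings, so it vanishes only on a null set. Consequently, **for a common target and almost every choice of embeddings, attention becomes one-hot on every dataset from almost every initialization if and only if Assumption 3.1 holds.**

**Limitations.** We treat one head with a merged key–query matrix and $d\ge p$. Tokens shared between classes and multiclass cross-entropy are not covered. Our rates are asymptotic and do not replace the finite-time bound of Varre et al. Theorem 3.3 gives no guarantee on a prescribed null set such as $W=0$, and does not assert that different queries select the same token.

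## 4 Implications for attention sparsity and token influence

### 4.1 Attention rows and large values

The rows of an attention matrix are examples with different queries. Theorem 3.3 therefore applies to the attention-sink model of Varre et al., now with arbitrary masks and independently initialized rows. Every row becomes one-hot.

Since $\pi_i>0$ on $S$, the selected tokens are exactly those in $S$, and their values grow like $\log t$. For orthogonal embeddings all other values converge, by Theorem 3.2(c) and (A.3) below. In that case a token has an unbounded value exactly when some row selects it.

### 4.2 Influence of a single token

Take targets $\pm\beta_*$, and predict the sign of $\langle\beta_*,V\sum_is_{ki}x_i\rangle$.

**Corollary 4.1.** *In the setting of Theorem 3.3, take two examples with the same query and opposite labels. Exchange their selected tokens, replacing every copy. At every sufficiently large time, at least one of the two predictions is reversed.*

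This happens however many correctly labeled tokens remain in the modified context.

## 5 Conclusion

Softmax polarization persists with shared weights, overlapping contexts, generic initialization and stochastic steps of any constant size. For a common target, an explicit condition on the Gram matrix decides, up to a null set, whether it occurs on every dataset. Several heads, and tokens shared between classes, remain open.

## Appendix A. Basic properties of the dynamics

This appendix does not use Assumption 3.1.

**Notation.** Let $\gamma(m)=-\ell'(m)=1/(1+e^m)$ and $J_k=\operatorname{diag}(s_k)-s_ks_k^\top$. Then
$$\nabla_um_k=s_k,\qquad\nabla_{a_{q(k)}}m_k=J_ku,\qquad (J_ku)_i=s_{ki}(u_i-m_k).$$
For value vectors write $|v|^2=v^\top K^{-1}v$, with inner product $(\cdot,\cdot)$. For logit vectors write $|v|^2=v^\top G^{-1}v$.

We have $0\le\ell''\le\gamma\le\ell\le e^{-m}$, and $\ell\le2\gamma$ for $m\ge0$. Both $\log\ell$ and $\log\gamma$ are 1-Lipschitz. The first two derivatives of $m_k$ are $O(1+\|u\|)$. Also, $-\nabla_uL$ has nonnegative entries summing to $\sum_kw_k\gamma(m_k)$. Hence
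$$\|\nabla_\theta^j\ell(m_k)\|\le CL(1+\|u\|)^j\quad(j=1,2),\qquad\|\nabla L\|\ge cL,\tag{A.1}$$
where the last bound holds on each sublevel set of $L$.

For the iteration (1), put $I_j=\{l:j^4\le l<(j+1)^4\}$. Let $\Theta_j$ be the convex hull of the iterates with $j^4\le l\le(j+1)^4$. Let $\theta(t)$ interpolate linearly between the points $\theta_{j^4}$ at the grid times $\eta j^4$. For the flow, $\theta(t)$ is the trajectory itself. Derivatives are taken away from grid times.

**Lemma A.1 (Reduction to a perturbed flow).** *Along $\theta(t)$,*
$$L=O(1/t),\qquad u=O(\log t),\qquad\dot\theta=-M\nabla L+O(t^{-17/16}).$$
*In the discrete case, $\operatorname{diam}\Theta_j=O(j^{-1}\log j)$, and the margins vary by $o(1)$ on $\Theta_j$.*

*Proof.* The flow exists globally because $\int\|\dot\theta\|^2\le CL(0)$. By (A.1), $\dot L\le-cL^2$. Together with $\|\dot u\|\le CL$, this proves the claims for the flow.

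*Growth of the values.* For (1), put $g_l=\sum_kw_k^{(l)}\gamma(m_k(\theta_l))\le1$. Fix $N\ge2$ and set $H=2\log N+\eta\|K\|/2$. Since $\gamma(m)(m-\log N)\le1/N$,
$$\begin{aligned}|u_{l+1}-H\mathbf 1|^2-|u_l-H\mathbf 1|^2&\le2\eta\sum_kw_k^{(l)}\gamma(m_k)(m_k-H)+\eta^2\|K\|g_l\\&\le2\eta/N-2\eta g_l\log N.\end{aligned}$$
Summing gives $\sum_{l<N}g_l\le C\log N$, and thus $\|u_N\|\le C\log N$.

*Reaching small loss.* Let $\Sigma_j=\sum_{l\in I_j}g_l$ and $L_j=L(\theta_{j^4})$. A step in $I_j$ has length at most $Cg_l\log j$. So $\operatorname{diam}\Theta_j\le C\Sigma_j\log j$, and the margins vary on $\Theta_j$ by at most $C\Sigma_j\log^2j$. By (2),
$$|I_j|^{-1}\sum_{l\in I_j}w^{(l)}=w+O(j^{-1/3}).\tag{A.2}$$
Averaging over $J\le j<2J$ gives arbitrarily large $j$ with $\Sigma_j\le Cj^{-1}\log j$. For these $j$ the margins vary by at most one, so $\Sigma_j\ge cj^3\sum_kw_k\gamma(m_k(\theta_{j^4}))$. The margins are therefore positive, and $L_j\le Cj^{-4}\log j\le j^{-7/2}$.

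*Keeping small loss.* Suppose $j$ is large and $L_j\le j^{-7/2}$. As long as the margins have moved by at most one within $I_j$, we have $g_l\le CL_j$. Their total movement after the next step is then at most $Cj^3L_j\log^2j<1$. By induction, $\Sigma_j\le Cj^3L_j$, and $L\asymp L_j$ on $\Theta_j$.

By (A.1), each $\nabla_\theta\ell(m_k)$ has norm $O(L_j\log j)$ on $\Theta_j$ and varies there by $O(L_jj^{-1/2}\log^3j)$. With (A.2), this gives
$$\dot\theta=-M\nabla L(\theta)+O(L_jj^{-1/4})$$
on the block. Since $\|\nabla L\|\ge cL$, we obtain $\dot L\le-cL^2$. Thus $1/L_{j+1}\ge1/L_j+cj^3\ge(j+1)^{7/2}$.

The hypothesis propagates, giving $L_j=O(j^{-4})$ and $\Sigma_j=O(1/j)$. All claims follow because $t\asymp j^4$. ∎

At an iterate and at the corresponding point of the curve, $u$ differs by $o(1)$, while $L$ and $s_{ki}$ differ by factors $1+o(1)$. It therefore suffices to prove Theorems 3.2 and 3.3 along the curve.

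**Logarithmic time.** Put $\tau=\log t$, always taken large, and let primes denote $d/d\tau$. Define
$$\mu_k=m_k-\tau,\qquad\lambda_k=tw_k\gamma(m_k)=\frac{w_k}{e^{-\tau}+e^{\mu_k}},\qquad\Lambda=tL,$$
$$\rho=\sum_k\lambda_ks_k,\qquad f_q=\sum_{k:q(k)=q}\lambda_kJ_ku.$$
By Lemma A.1, $\mu_k\ge-C$. Hence $\lambda_k$, $\lambda_k\mu_k$, $\rho$ and $\Lambda$ are bounded, $f=O(\tau)$, and $\Lambda=\mathbf 1^\top\rho+O(e^{-\tau})$. Moreover,
$$u'=K\rho+O(e^{-\tau/16}),\qquad a'=Gf+O(e^{-\tau/16}),\tag{A.3}$$
$$\Lambda'=\Lambda-|u'|^2-|a'|^2+O(\tau^{-2}).\tag{A.4}$$

**Lemma A.2 (Cut inequality).** *For all $k,i$, we have $\lambda_ks_{ki}|u_i-m_k|\le C\|f\|$. Consequently, if $\rho_i\ge c_0>0$ and $\|f\|\le1$, then $|u_i-\tau|\le C(c_0)$.*

*Proof.* Fix $q$ and put $\omega_{ij}=\sum_{k:q(k)=q}\lambda_ks_{ki}s_{kj}$. Then $f_{qi}=\sum_j\omega_{ij}(u_i-u_j)$. Suppose $u_i>u_j$, and let $U=\{l:u_l\ge u_i\}$. The terms internal to $U$ cancel, so
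$$\sum_{l\in U}f_{ql}=\sum_{l\in U,\ l'\notin U}\omega_{ll'}(u_l-u_{l'})\ge\omega_{ij}(u_i-u_j).$$
Thus $\lambda_ks_{ki}s_{kj}|u_i-u_j|\le C\|f\|$ for all $k,i,j$. Summing over $j$ proves the first claim.

If $\rho_i\ge c_0$, some $k$ has $\lambda_ks_{ki}\ge c_0/n$. For this $k$, both $\mu_k$ and $u_i-m_k$ are bounded. ∎

**Lemma A.3 (Direction of the values).** *There is a nonzero $\rho^*\ge0$ such that $u/\tau\to b=K\rho^*$, and $b_i=1$ on $S=\operatorname{supp}\rho^*$. Every token of $S$ occurs in some context.*

*Proof.* Let $\bar u=u/\tau$ and $\Psi=\Lambda/\tau+\frac12|\bar u|^2$. We have $\tau\bar u'=u'-\bar u$ and
$$(u',\bar u)=\tau^{-1}\sum_k\lambda_km_k+O(1/\tau)=\Lambda+O(1/\tau).$$
By (A.4),
$$\Psi'=-\frac{|a'|^2+|u'-\bar u|^2}{\tau}+O(\tau^{-2}).\tag{A.5}$$
As $\Psi\ge0$, the fraction is integrable. By Cauchy–Schwarz, $\bar u$ varies by $o(1)$ on $[\tau,2\tau]$. This interval also contains a time at which $|a'|+|u'-\bar u|=o(1)$.

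Each limit point $b$ of $\bar u$ is therefore approached along times at which $f\to0$ and $\rho\to\rho^*:=K^{-1}b$. In particular, $\rho^*$ is nonnegative and is supported on tokens that occur. Lemma A.2 gives $b_i=1$ whenever $\rho_i^*>0$, so $\rho_S^*=K_S^{-1}\mathbf 1$.

There are thus finitely many limit points. A bounded continuous curve has a connected limit set, so $\bar u$ converges. Finally, $\max_iu_i\ge m_k\ge\tau-C$ gives $b\ne0$. ∎

## Appendix B. Surviving tokens

*Proof of Theorem 3.2.* Take $S,b,\rho^*$ from Lemma A.3, and put $D=[p]\setminus S$. For $j\in D$, block inversion gives
$$\big(K_{S\cup\{j\}}^{-1}\mathbf 1\big)_j=\frac{1-b_j}{K_{jj}-K_{jS}K_S^{-1}K_{Sj}}.$$
Assumption 3.1 implies $b_j<1$, so $m_k-u_j\ge c\tau$. By Lemma A.2,
$$\rho_j\le C\|f\|/\tau\qquad(j\in D).\tag{B.1}$$
Define
$$z=u-\tau b,\qquad\epsilon=\|\rho-\rho^*\|+\|f\|+1/\tau.$$
By (A.3), $\epsilon^2\asymp|z'|^2+|a'|^2+\tau^{-2}$.

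**Step 1: finite dissipation.** Expanding $|z'|^2=|u'-b|^2$ in (A.4) gives
$$(\Lambda+\langle\rho^*,z\rangle)'=-|z'|^2-|a'|^2+\sum_{j\in D}(1-b_j)\rho_j+O(\tau^{-2}).$$
By (B.1), the sum is at most $\frac12|a'|^2+C\tau^{-2}$. For a large constant $C_1$, the function $F=\Lambda+\langle\rho^*,z\rangle+C_1/\tau$ therefore satisfies
$$F'\le-|z'|^2-\tfrac12|a'|^2-\tau^{-2}.\tag{B.2}$$
Since $(|z|^2/(2\tau))'\le\frac12|z'|^2$, the derivative of
$$F+\frac{|z|^2}{2\tau}=\tau\Big(\Psi-\frac12|b|^2\Big)+\frac{C_1}\tau$$
is at most $-c\epsilon^2$. This function is bounded below, because $\Psi'\le C\tau^{-2}$ by (A.5) and $\Psi\to\frac12|b|^2$. Hence $\int^\infty\epsilon^2<\infty$.

**Step 2: every example keeps a share of the loss.** Every late unit interval contains a time with small $\epsilon$. At that time, Lemma A.2 bounds $z_S$. Since $z'$ is bounded, $z_S$ is bounded at all times.

Thus $\max_iu_i\le\tau+C$, each $\mu_k$ is bounded, and $\lambda_k\asymp1$. Lemma A.2 now gives
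$$s_{ki}|u_i-m_k|\le C\epsilon,\qquad s_{kj}\le C\epsilon/\tau\quad(j\in D).\tag{B.3}$$
Also, $\sum_is_{ki}|u_i-m_k|=2\sum_is_{ki}(u_i-m_k)_+\le C$, so $f$ and $\epsilon$ are bounded. From the softmax derivative and the identity
$$\mu_k'=\langle s_k,z'\rangle+\langle s_k,b-\mathbf 1\rangle+\langle J_ku,a'_{q(k)}\rangle,$$
we obtain
$$|s_{ki}'|\le C\epsilon s_{ki},\qquad|\mu_k'|+|\lambda_k'|\le C\epsilon.\tag{B.4}$$
It follows that $\rho'$ and $f'$ are bounded. So $\epsilon$ is Lipschitz and square integrable, and $\epsilon\to0$.

**Step 3: convergence of the offsets.** For $i\in S$, we have $u_i-m_k=z_i-\mu_k$. Since $\lambda_k=w_ke^{-\mu_k}+O(e^{-\tau})$, (B.3) gives
$$\rho_i^*e^{z_i}=\sum_kw_ks_{ki}+O(\epsilon).\tag{B.5}$$
At any limit point of $(z_S,\mu,s)$, we have $s_{ki}>0$ only if $i\in S$ and $z_i=\mu_k$. Summing (B.5) over a level $y$ of $z_S$ at that point yields
$$e^y\sum_{i\in S:z_i=y}\rho_i^*=\sum_{k:\mu_k=y}w_k.$$
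Only finitely many $y$ can satisfy an equation of this form, and each $\mu_k$ equals one of the levels. By connectedness of the limit set, $z_S\to z^*$ and $\mu\to\mu^*$.

This proves (b), with $\pi_i=\rho_i^*e^{z_i^*}$. Part (a) follows from $\Lambda=\mathbf 1^\top\rho^*+O(\epsilon)$.

**Step 4: a Łojasiewicz-type inequality.** If $i\in S$ and $z_i^*\ne\mu_k^*$, then $s_{ki}=O(\epsilon)$ by (B.3). Summing (B.5) over each level of $z^*$ and using the level identity therefore gives
$$\sum_{i\in S}\rho_i^*\big(e^{z_i-z_i^*}-1\big)=O(\epsilon).$$
Let $F^*=\lim F$. Since $y\le e^y-1$, we get $0<F-F^*\le C\epsilon$. By (B.2), $F'\le-c\epsilon^2\le-c'(F-F^*)^2$. Hence $F-F^*=O(1/\tau)$, and
$$\int_\tau^\infty\epsilon^2\le C/\tau,\qquad\int_\tau^{2\tau}\epsilon\le C.\tag{B.6}$$
By (B.4) and (B.6), each $s_{ki}$ changes by at most a constant factor on $[\tau,2\tau]$. This interval contains a time with $\epsilon\le C/\tau$. Applying (B.3) at that time gives
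$$s_{kj}=O(\tau^{-2})\quad(j\in D),\qquad s_{ki}=O(\tau^{-1})\quad(i\in S,\ z_i^*\ne\mu_k^*).\tag{B.7}$$
This proves (c), and shows that $S$ meets every context. ∎

## Appendix C. Sparsity of attention

### C.1 Linearization

Fix $S$. In this appendix we write $\theta$ and measure distances in the linear coordinates
$$\phi=K_S^{-1/2}u_S,\qquad\psi=\big(G^{-1/2}a,\ u_D-K_{DS}K_S^{-1}u_S\big)\in\mathbb R^r.$$
The vector field of example $k$ is $X_k(\tau,\theta)=-e^\tau w_kM\nabla_\theta\ell(m_k)$. Its three components in these coordinates are
$$\lambda_k\big(K_S^{1/2}s_{k,S}+K_S^{-1/2}K_{SD}s_{k,D}\big),\qquad\lambda_kG^{1/2}\nabla_am_k,\qquad\lambda_k\big(K_D-K_{DS}K_S^{-1}K_{SD}\big)s_{k,D}.\tag{C.1}$$
Let $\hat J_k$ map a logit vector $v$ to $(J_kv_{q(k)})_S$. Define
$$P_k=\lambda_kK_S^{1/2}s_{k,S}s_{k,S}^\top K_S^{1/2},\qquad Q_k=\big(\lambda_kK_S^{1/2}\hat J_kG^{1/2},\ 0\big),\qquad A_k=\begin{pmatrix}-P_k&Q_k\\Q_k^\top&0\end{pmatrix}.$$
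Let $P,Q,A$ be their sums over $k$, so that $P\succeq0$. These matrices are smooth functions of $(\tau,\theta)$, and $\epsilon$ is continuous. We evaluate them along the trajectory.

**Lemma C.1.** *For each trajectory with surviving set $S$, there is an integer $B\ge1$ such that, for all large $\tau$:*

*(i) $\|A_k\|,\|P\|,\|Q\|\le B$, $\ \|Q'\|\le B\epsilon$, and $\|\psi\|\le B\tau$;*

*(ii) $P+QQ^\top\succeq I/B$;*

*(iii) $\|\partial_\theta X_k(\tau,\tilde\theta)-A_k\|\le B(\epsilon+\|\tilde\theta-\theta\|)$ whenever $\|\tilde\theta-\theta\|\le1$.*

*Proof.* Part (i) follows from (B.4) and the boundedness of $\lambda_k$ and $\theta'$.

For (ii), take $\xi\in\mathbb R^S$ and extend $v=K_S^{1/2}\xi$ by zero. The definition of $Q$ gives $\|\sum_k\lambda_kJ_kv\|\le C\|Q^\top\xi\|$. Since $\rho_S\to\rho_S^*>0$,
$$c\|\xi\|^2\le\sum_i\rho_iv_i^2=\xi^\top P\xi+v^\top\sum_k\lambda_kJ_kv\le\xi^\top P\xi+C\|\xi\|\,\|Q^\top\xi\|.$$
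Young's inequality proves (ii).

For (iii), put $\Delta=\|\tilde\theta-\theta\|$. Then $\tilde s_{ki}=s_{ki}(1+O(\Delta))$. By (B.3),
$$\tilde m_k-m_k=\sum_i(\tilde s_{ki}-s_{ki})(u_i-m_k)+O(\Delta)=O(\Delta).$$
Hence $\tilde\lambda_k=\lambda_k+O(\Delta)$ and $\tilde J_k\tilde u=O(\epsilon+\Delta)$. Writing $da$ for $da_{q(k)}$, the exact differentials at fixed $\tau$ are
$$ds_k=J_k\,da,\qquad d\lambda_k=-\lambda_k(1-\gamma(m_k))\big(\langle s_k,du\rangle+\langle J_ku,da\rangle\big),$$
$$d(J_ku)_i=(J_k\,du)_i+(J_ku)_i\big(da_i-\langle s_k,da\rangle\big)-s_{ki}\langle J_ku,da\rangle.$$
At $\tilde\theta$, up to operators of norm $O(\epsilon+\Delta)$, we therefore have
$$d(\lambda_ks_k)=-\lambda_ks_ks_k^\top du+\lambda_kJ_k\,da,\qquad d(\lambda_kJ_ku)=\lambda_kJ_k\,du.$$
The rows and columns of $s_ks_k^\top$ and $J_k$ indexed by $D$ are $O(\epsilon)$. Substituting in (C.1) proves (iii). ∎

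### C.2 An invariant cone

For $\delta=(\xi,\zeta)\in\mathbb R^S\times\mathbb R^r$, define
$$\mathcal E(\delta)=\|\zeta\|^2-\|\xi\|^2+B^{-1}\xi^\top Q\zeta.$$
Since $\|Q\|\le B$,
$$\tfrac12\|\zeta\|^2-\tfrac32\|\xi\|^2\le\mathcal E\le\tfrac32\|\zeta\|^2,\qquad\|\delta\|^2\le2\mathcal E+4\|\xi\|^2.\tag{C.2}$$

**Lemma C.2.** *Assume (i) and (ii). Suppose a curve $\delta(\tau)$ satisfies $\|\delta'-A\delta\|\le\vartheta\|\delta\|$, where $\epsilon\le\vartheta\le1/(16B^2)$. Then*
$$\mathcal E'\ge\frac1{2B}\|Q\zeta\|^2-8\vartheta\,\mathcal E.$$

*Proof.* If $\delta'=A\delta$ and $Q$ is held fixed, the derivative equals
$$2\xi^\top P\xi+B^{-1}\big(\|Q\zeta\|^2+\|Q^\top\xi\|^2-\langle P\xi,Q\zeta\rangle\big).$$
We have $|\langle P\xi,Q\zeta\rangle|\le\frac B2\xi^\top P\xi+\frac12\|Q\zeta\|^2$. By (ii), the displayed quantity is at least $B^{-2}\|\xi\|^2+\frac1{2B}\|Q\zeta\|^2$.

The terms due to $\delta'-A\delta$ and $Q'$ have total absolute value at most $4\vartheta\|\delta\|^2$. By (C.2), this is at most $8\vartheta\mathcal E+B^{-2}\|\xi\|^2$. ∎

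### C.3 Proof of Theorem 3.3

**Step 1: countably many sets with uniform bounds.** Fix $S$ and $B$, and let $\kappa\in(0,1)$ be chosen below in terms of $B$. Let $\tau_0$ be an integer for the flow, and the logarithm of a grid time for (1).

Let $\Omega$ be the set of states at time $\tau_0$ whose trajectories satisfy, for all $\tau\ge\tau_0$, conditions (i)–(iii) and
$$\epsilon\le\kappa,\qquad\big\|K_S^{-1/2}(z_S(\tau)-z_S(\tau_0))\big\|\le\kappa,\qquad\int_{\tau_0}^\tau\epsilon\le B\log\tau.$$
In the discrete case, also require $\operatorname{diam}\Theta_j\le1/\tau$ for the current block.

These conditions are closed in the state at $\tau_0$. By Appendix B and Lemmas A.1 and C.1, every trajectory belongs to such a set for some $S,B$ and all large $\tau_0$. It suffices to treat one set $\Omega$, with $\tau_0$ large in terms of $B$.

**Step 2: differences of trajectories.** There is a constant $C_B\ge1$, independent of $\kappa$, $\tau_0$ and the trajectories, with the following property. The difference $\delta$ of two trajectories from $\Omega$ satisfies
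$$\|\delta'-A\delta\|\le C_B(\epsilon+\|\delta\|)\|\delta\|\qquad\text{whenever }\|\delta\|\le\tfrac12.\tag{C.3}$$
Here $A$ and $\epsilon$ are evaluated on the first trajectory.

For the flow, integrate (iii) along the segment between the two states.

For (1), fix $\tau$ in block $j$. All iterates of both trajectories in this block lie within $\|\delta\|+1/\tau$ of $\theta(\tau)$. By (iii), their differences obey
$$\delta_{l+1}=(I+\eta e^{-\tau}E_l)\delta_l,\qquad E_l=\sum_k\frac{w_k^{(l)}}{w_k}A_k+O(\epsilon+\|\delta\|).$$
The $E_l$ are bounded and $\eta e^{-\tau}|I_j|=O(1/j)$, so $\delta_l=\delta+O(\|\delta\|/j)$. By (A.2),
$$\delta'=|I_j|^{-1}\sum_{l\in I_j}E_l\delta_l=A\delta+O\big((\epsilon+\|\delta\|+j^{-1/3})\|\delta\|\big).$$
Since $j^{-1/3}\le1/\tau\le\epsilon$ for large $\tau_0$, this proves (C.3).

The same computation applies when $\delta$ is a directional derivative of a trajectory with respect to its starting point in $\Omega$. The Jacobians are then evaluated on that trajectory alone, giving
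$$\|\delta'-A\delta\|\le C_B\,\epsilon\|\delta\|.\tag{C.4}$$
We now set $\kappa=1/(100B^2C_B)$.

**Step 3: injectivity.** Fix $\phi(\tau_0)=\phi_0$, and let $\Omega_{\phi_0}\subset\mathbb R^r$ be the corresponding slice. We claim that $\psi(\tau_0)\mapsto\psi(\tau)$ is injective on this slice.

For two distinct starting points, $\mathcal E(\delta)>0$ initially, and $\|\xi\|\le2\kappa$ at all times. Suppose $\mathcal E$ has a first zero. There $\|\delta\|\le4\kappa$ by (C.2), so $\|\delta\|\le5\kappa$ nearby. Lemma C.2 and (C.3) give $\mathcal E'\ge-\mathcal E/(2B^2)$ just before the zero. By Grönwall's inequality, $\mathcal E$ cannot then reach zero.

Hence $\mathcal E>0$ at all times, and (C.2) gives $\zeta\ne0$.

**Step 4: upper bound on volume.** Let $Z(\tau)=\partial\psi(\tau)/\partial\psi(\tau_0)$. Injectivity, the area formula and $\|\psi\|\le B\tau$ imply
$$\int_{\Omega_{\phi_0}}|\det Z(\tau)|\le(2B\tau)^r.$$
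The function $\sum_{N:\,2^N\ge\tau_0}2^{-N(r+1)}|\det Z(2^N)|$ is therefore integrable on every slice. By Fubini, it is finite almost everywhere on $\Omega$. At each such point,
$$\log|\det Z(2^N)|\le CN.\tag{C.5}$$

**Step 5: lower bound on volume.** Let $Y=\partial\theta(\tau)/\partial\psi(\tau_0)$, and let $\Gamma$ be the symmetric matrix of the form $v\mapsto\mathcal E(Yv)$. Then $\Gamma(\tau_0)=I$. Lemma C.2 and (C.4) give
$$\Gamma'\succeq\frac1{2B}Z^\top Q^\top QZ-8C_B\epsilon\,\Gamma.$$
In particular, $\Gamma$ stays positive definite. By (C.2), $\Gamma\preceq\frac32Z^\top Z$. So $Z$ is invertible and $Z\Gamma^{-1}Z^\top\succeq\frac23I$. Consequently,
$$(\log\det\Gamma)'=\operatorname{tr}(\Gamma^{-1}\Gamma')\ge\frac1{3B}\|Q\|^2-8rC_B\epsilon.$$
Integrate up to $2^N$, and use $\det\Gamma\le(3/2)^r(\det Z)^2$ together with (C.5). Since the integral of $\|Q\|^2$ is monotone in its upper limit, we obtain, almost everywhere on $\Omega$,
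$$\int_{\tau_0}^\tau\|Q\|^2=O(\log\tau).\tag{C.6}$$

**Step 6: returning to time zero.** The exceptional set in $\Omega$ has a null preimage at time zero. For the flow, the time-$t$ map is a diffeomorphism onto its image.

Each step of (1) is real analytic. By (A.1), its Jacobian tends to the identity along $(u,a)=(H\mathbf 1,0)$ as $H\to\infty$. Its Jacobian determinant therefore vanishes only on a null set, outside which the step is a local diffeomorphism. Preimages of null sets are thus null under each step, and hence under finitely many steps.

Taking the countable union over the sets $\Omega$, we conclude that (C.6) holds for almost every initialization.

**Step 7: the one-hot limit.** For $i\in S$, the entry $(i,(q,i))$ of $\sum_k\lambda_k\hat J_k$ is $\sum_{k:q(k)=q}\lambda_ks_{ki}(1-s_{ki})$. Since $\lambda_k\asymp1$,
$$s_{ki}(1-s_{ki})\le C\|Q\|.$$
The left side equals $\sum_{j\ne i}s_{ki}s_{kj}$. By (B.4) and (B.6), it changes by at most a constant factor on $[\tau,2\tau]$. Hence (C.6) gives
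$$\tau\,\big(s_{ki}(1-s_{ki})\big)^2\le C\int_\tau^{2\tau}\|Q\|^2\le C\log\tau.$$
Together with (B.7), this puts $s_k$ within $O(\sqrt{\log\tau/\tau})$ of a vertex of the simplex. By continuity, the vertex is eventually constant. This proves (a).

For (b), exclude the hyperplanes
$$\frac{\sum_{k\in U}w_k}{(K_T^{-1}\mathbf 1)_i}=\frac{\sum_{k\in U'}w_k}{(K_T^{-1}\mathbf 1)_j},$$
where $T\subseteq[p]$, $i\ne j$ lie in $T$, and $U,U'\subseteq[n]$ are disjoint and nonempty. By (a), $\pi_i=\sum_{k:i(k)=i}w_k$. The numbers $z_i^*=\log(\pi_i/\rho_i^*)$ are therefore distinct. Since $\mu_k^*=z^*_{i(k)}$, (B.7) proves (b). ∎

## Appendix D. Sharpness and token influence

Suppose example $k$ has context $\{i,j\}$, and all other contexts are singletons. Singletons have zero logit gradient. Under the flow, $\alpha=a_{q(k)j}-a_{q(k)i}$ therefore satisfies
$$\dot\alpha=c_G\,w_k\,\gamma(m_k)\,s_{ki}s_{kj}\,(u_j-u_i),\tag{D.1}$$
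where $c_G>0$ because $G\succ0$. Under (1), the increment of $\alpha$ is the same expression with $w_k$ replaced by $\eta w_k^{(l)}$.

*Proof of Theorem 3.4(a).* Let $\rho^*$ be the unique minimizer of $\frac12\rho^\top K_T\rho-\mathbf 1^\top\rho$ over $\rho\ge0$, and put $b=K_T\rho^*$. The optimality conditions are $b\ge\mathbf 1$, with equality on the support of $\rho^*$, which is nonempty. We cannot have $b=\mathbf 1$, since $K_T^{-1}\mathbf 1$ has a negative entry. So there are $i,j\in T$ with $b_i=1<b_j$.

Take one singleton example for each token of $T$, and one example $k$ with context $\{i,j\}$. The singletons force $u_l\ge\log t-C$ for all $l\in T$. The limit in Lemma A.3 thus satisfies the optimality conditions above, so $u_T/\log t\to b$ from every initialization.

By (D.1), $\alpha$ is eventually nondecreasing, so $s_{kj}\ge c$. Hence $m_k\ge(1+c')\log t$ eventually, for some $c'>0$. The right side of (D.1) is then $O(t^{-1-c'}\log t)$. So $\alpha$ has a finite limit, and both attention weights have positive limits. ∎

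*Proof of Theorem 3.4(b).* The set $S$ meets every context, so $S=\{1,2\}$. By Theorem 3.2, $u_1-u_2$ is bounded and $\gamma(m_3)=O(1/t)$.

Let $y=1/(s_{31}s_{32})$. Since $|d\log y/d\alpha|\le1$, (D.1) gives $\dot y\le C/t$ for the flow. For (1), it gives $y_{l+1}\le y_l\exp(C/(ly_l))\le y_l+C'/l$. In both cases $y=O(\log t)$, which proves the claim. ∎

*Proof of Corollary 4.1.* Let the examples be $k,k'$, with query $q$ and selected tokens $i,i'$. At a given large time, assume by symmetry that $a_{qi}\ge a_{qi'}$.

By Theorem 3.3, $a_{qi'}-a_{qj}\to\infty$ for every other token $j$ in the context of $k'$. After $i'$ is replaced by $i$, that context therefore puts attention $1-o(1)$ on $i$. We have $u_i=\log t+O(1)$ and $u=O(\log t)$, and $i$ has the opposite label. The margin of the modified example with respect to its original label is thus $-(1+o(1))\log t<0$. ∎
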